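\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\clip}{clip}
\allowdisplaybreaks

\title{The Regret against Stateful Policies\\ with Few States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\section{Introduction}
In a bandit problem a learner repeatedly picks an action and sees only the reward of that action. Often the learner is handed several policies and wants to earn about as much as the best of them. If every policy's recommendation is available in every round, regret of order $\sqrt T$ over $T$ rounds is possible \cite{Exp4}.

We study policies that are finite state machines, driven by the rewards they receive. Once the learner deviates from such a policy, it no longer knows the policy's state. Feige, Koren and Tennenholtz \cite{FKT} showed that the regret is then smaller than $T$ by only a power of $\ln T$. Their upper bound has exponent $1/4$, their lower bound has exponent $3/2$, and they left this gap open.

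We show that the exponent is $1$ as soon as the policies may have $\sqrt{\ln T}$ states, and that it stays $1$ for classes of total size up to $\exp((\ln T)^{o(1)})$. Our main result is the lower bound. It holds for rewards that are fixed in advance, and for two policies that differ only in their first action. For a constant number of states we narrow the exponent to $[1,3/2]$, but we do not determine it.

Section \ref{sec:2} gives the setting and the known bounds. In Section \ref{sec:3} we construct the rewards that prove the lower bound. In Section \ref{sec:4} we give an algorithm which shows that this bound is nearly tight. Section \ref{sec:5} collects the results.

\section{Competing with Stateful Policies}\label{sec:2}
We use the model of \cite{FKT}. Throughout, $O(\cdot)$ hides absolute constants only.

\subsection{Setting}
Before the game, an adversary fixes a reward $r_t(a)\in[0,1]$ for every round $t\le T$ and every action $a$ in a finite set. In round $t$ the learner plays an action $a_t$, possibly at random, and sees only $r_t(a_t)$.

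\begin{definition}
A stateful policy consists of a finite set of states, an initial state, an action for each state, and a map from the current state and the received reward to the next state. It is reactive if its states are the actions and the next action depends only on the received reward.
\end{definition}

The learner knows a class of $k$ policies with at most $S$ states each. Let $x_t$ be the reward in round $t$ of the policy with the largest total reward, when each policy is followed from the start. The regret is
\[\sum_{t=1}^T x_t-\E\sum_{t=1}^T r_t(a_t).\]
We write $\mathcal R(T,k,S)$ for the minimax regret of the hardest such class.

\subsection{Known Bounds}
Theorems 1 and 2 of \cite{FKT} give
\begin{equation}\label{eq:old}
\mathcal R(T,k,S)=O\Big(\sqrt{kS}\,\frac{T\ln\ln T}{(\ln T)^{1/4}}\Big),
\qquad
\mathcal R(T,3,3)=\Omega\Big(\frac{T}{(\ln T)^{3/2}}\Big).
\end{equation}
We know of no published improvement of either bound.

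The upper bound goes through the hidden bandit problem. There the learner can only stay or switch, and the adversary may adapt the rewards whenever the learner is not following the best policy. As remarked in \cite{FKT}, a lower bound which uses this adaptivity need not carry over to stateful policies.

The lower bound in (\ref{eq:old}) uses two fixed reward sequences. They differ by a constant offset, which is hidden under noise summed along a binary tree, as in Dekel et al.\ \cite{DDKP}. We keep this tree, and also the idea from \cite{FKT} of letting each reward name the next action. We replace the constant offset by offsets that move.

\section{A Lower Bound with Few States}\label{sec:3}
\begin{theorem}\label{thm:lower}
There are absolute constants $c,S_0,T_0>0$ such that for all $S\ge S_0$ and $T\ge T_0$,
\[\mathcal R(T,2,S)\ge c\,T\min\Big\{\frac{S}{(\ln T)^{3/2}},\frac1{\ln T}\Big\}.\]
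This holds for two reactive policies that differ only in their first action.
\end{theorem}

Compared with (\ref{eq:old}), we gain a factor of order $\min\{S,\sqrt{\ln T}\}$.

The idea is as follows. We place many reward sequences on a circle, with offsets proportional to the cosine of their position. After a switch, each level of the tree gives the learner a little evidence about its new position. At each level we also rotate the circle slightly, in a direction correlated with the noise. The learner cannot observe the rotation, and we choose the correlation so that the evidence from different levels telescopes.

Let $\kappa>0$ be a sufficiently small absolute constant. The constants in $O(\cdot)$ do not depend on $\kappa$. Put $K=\lfloor\log_2T\rfloor$ and $M=\lceil1/\kappa\rceil$. For large $S$ and $T$, Bertrand's postulate gives an odd prime $n$ with
\[\tfrac12\min\{S/M,\sqrt K\}\le n\le\min\{S/M,\sqrt K\}.\]
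We set
\begin{equation}\label{eq:par}
\theta=\frac{2\pi}n,\quad q=\frac\kappa K,\quad \sigma=\sqrt q,\quad
\beta=\frac{\kappa q}{\theta^2},\quad \Delta=\kappa\beta\theta\sigma .
\end{equation}
Then $\beta\le1$, $\beta\theta\le1$ and $\Delta/\sigma\le\kappa\min\{1,\theta\}$. Let $\LL$ be the set of the $n$ multiples of $\theta$ in the circle $\mathbb R/2\pi\mathbb Z$.

\subsection{Reduction to a Switching Task}\label{sec:red}
For each $\psi\in\LL$ we will construct a random real sequence $y_1(\psi),\dots,y_{2^K}(\psi)$, called \emph{track} $\psi$. We first turn tracks into rewards.

The actions are $0,\dots,N-1$, where $N=nM\le S$. In every round $t\ge2$ we match them with the pairs in $\LL\times\{1,\dots,M\}$ by an independent uniform bijection. In round 1, a fair coin gives the pair $(0,1)$ to action $0$ or to action $1$, and all other actions get the pair $(\pi-\theta/2,1)$.

Let $\zeta_1,\zeta_2,\dots$ be independent and uniform on $[0,1]$. In round $t\le2^K$, an action with pair $(\psi,i)$ has reward
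\[\tfrac12\one\{\zeta_t\le\tfrac12+y_t(\psi)\}+\frac{a'}{2N},\]
where $a'$ is the action with the same pair in round $t+1$. All later rewards are zero. The two policies start with actions $0$ and $1$, and answer a reward $r$ with the action $\lfloor2Nr\rfloor\bmod N$. Hence one of them follows track $0$.

If the learner plays $a'$, it \emph{stays} on its track. Otherwise it \emph{switches}, and its new pair is uniform among the other $N-1$ pairs. A switch therefore leads from track $\psi$ to track $\psi'$ with probability $\frac{M}{N-1}J(\psi-\psi')$, where $J(0)=1-1/M$ and $J=1$ elsewhere on $\LL$.

Each name $a'$ is uniform given the tracks and the past. We may thus treat the names and the $\zeta_t$ as coins of the learner, and condition on all its coins. What remains is a deterministic learner which decides when to switch from the values it has seen. Let $\Psi_t$ be its track in round $t$, and let $\clip(y)$ be the point of $[0,1]$ nearest to $\frac12+y$. The regret, averaged over the construction, is at least
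\begin{equation}\label{eq:red}
\frac12\sum_{t=1}^{2^K}\E\big[\clip(y_t(0))-\clip(y_t(\Psi_t))\big].
\end{equation}

\subsection{Rotating Tracks}
Let $\ell(x)=1/(4\sigma\cosh^2(x/2\sigma))$ be the logistic density. For each fixed $d$,
\begin{equation}\label{eq:logistic}
|\ell'|\le\ell/\sigma,\qquad |\ell^{(d)}|=O(\sigma^{-d})\,\ell,\qquad
\ell(x+u)\le e^{|u|/\sigma}\ell(x).
\end{equation}

We identify the rounds $1,\dots,2^K$ with the leaves of a complete binary tree. Every node $v$ has a center $c_v$, and every track has a \emph{label} in $\LL$ at $v$. If $v$ has height $h$, the track with label $\psi$ has \emph{value}
\[c_v+(1-q)^h\Delta\cos\psi.\]
The numbers $y_t(\cdot)$ are the values at the leaves. At the root, track $\psi$ has label $\psi$ and the center has density $\ell$.

Every internal node independently draws $\xi=(\xi_L,\xi_R)\in\mathbb R^2$ and a pair $\alpha=(\alpha_L,\alpha_R)$ of bijections of $\LL$. Its children $v_L,v_R$ get centers $c_v+\xi_L$ and $c_v+\xi_R$, and label $\psi$ becomes $\alpha_L\psi$ and $\alpha_R\psi$. We now specify the joint density $p(\xi,\alpha)$ at height $h$.

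Put $a=(1-q)^{h-1}\Delta$ and $g(\psi)=a\cos\psi$. With $\chi$ uniform on $\LL$ and $u$ independent and uniform on $[0,1]$, define
\[(Uf)(x)=\E f(x-g(\chi)),\qquad (Vf)(x)=\E\big[2\cos^2(\chi)f(x-ug(\chi))\big].\]
Both are convolutions with probability measures on $[-a,a]$. The second measure is the zero bias transform \cite{GR} of the first. The density $\varphi=UV\ell$ also satisfies (\ref{eq:logistic}), and $\varphi=(1+O(\kappa))\ell$.

There are two kinds of outcome $\alpha$, which we count separately even if their maps coincide. A \emph{rotation} has $\alpha_L\psi=\psi+\theta s_L$ and $\alpha_R\psi=\psi+\theta s_R$, where $s=(s_L,s_R)\in\{-1,0,1\}^2$. Let $\nu(\pm1)=\beta/2$, $\nu(0)=1-\beta$ and $\tau=a/(2\kappa\beta\theta)\le\sigma/2$. We set
\begin{equation}\label{eq:rot}
p(\xi,\alpha)=(1-q)\nu(s_L)\nu(s_R)\,
(\varphi-\tau s_R\varphi')(\xi_L)\,(\varphi+\tau s_L\varphi')(\xi_R).
\end{equation}
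The first and second derivatives of $\ln p$ are $O(\sigma^{-1})$ and $O(\sigma^{-2})$. Summing (\ref{eq:rot}) over $s$ gives $(1-q)\varphi(\xi_L)\varphi(\xi_R)$. Given $\xi$ and that a rotation occurs, we have $s\ne0$ with probability at most $2\beta$, and
\begin{equation}\label{eq:drift}
\E[\kappa\theta s_L\mid\xi]=\frac a2\,\frac{\varphi'}{\varphi}(\xi_R),\qquad
\E[\kappa\theta s_R\mid\xi]=-\frac a2\,\frac{\varphi'}{\varphi}(\xi_L).
\end{equation}

Rotations alone would make the fluctuations of a track depend slightly on its label, and a learner who stays for long would detect this. We use the remaining probability $q$ to remove the dependence exactly. A \emph{shuffle} has $\alpha_L\psi=m\psi+b_L$ and $\alpha_R\psi=m\psi+b_R$, with $1\le m\le(n-1)/2$ and $b_L,b_R\in\LL$. These maps are bijections because $n$ is prime. Let $w_m$ be probabilities proportional to $m^{-3}$.

\begin{lemma}\label{lem:shuffle}
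One can define $p$ on shuffles so that it is a smooth probability density with the following properties.
\begin{enumerate}
\item For every shuffle, $p(\xi,\alpha)=(1+O(\kappa))\,q\,w_m n^{-2}\ell(\xi_L)\ell(\xi_R)$ and $|\nabla_\xi\ln p|=O(1/\sigma)$.
\item For every label $\psi\in\LL$, the increments of the track's value from the node to its two children have joint density $\varphi\otimes\varphi$.
\end{enumerate}
\end{lemma}

We prove this lemma in Section \ref{sec:shuffle}, after using it to derive the theorem.

\subsection{Likelihood Analysis}
Fix a pattern of switches. It divides the rounds into \emph{runs}, each spent on one track. A node \emph{contains} a switch if it contains the rounds on both sides of it.

Let $z_v$ be the mean of the values at $v$ of the learner's tracks in the first and the last round of $v$. We will condition on all $z_v$. At the leaves, these include everything the learner sees.

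Consider the joint density of all increments $z_{\rm child}-z_{\rm parent}$ below $v$, given the labels at $v$ of the runs that meet $v$. We fix the increments and regard this density as a function of the labels. If $v$ contains at most one switch, we call it $P_v(\psi,\psi')$, where $\psi$ and $\psi'$ are the labels of the first and last run.

If $v$ contains two or more switches, we first multiply the density by the factors $J$ of these switches. We then average uniformly over the labels of all runs other than the first and the last, and call the result $P_v(\psi,\psi')$. In both cases put
\[Q_v(\psi,\psi')=P_v(\psi,\psi')\,e^{\kappa\sin\psi-\kappa\sin\psi'}.\]
If $v$ contains no switch, then $\psi=\psi'$, and $Q_v$ is constant by Lemma \ref{lem:shuffle} and induction on the height.

\begin{lemma}\label{lem:flat}
For every pattern, all values of the increments and every node $v$, we have $\max Q_v\le e^{O(\kappa)}\min Q_v$.
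\end{lemma}

\begin{proof}[\textbf{Proof}]
\emph{The recursion.} Let $\psi_1,\psi_2$ be the labels at $v$ of the learner's tracks in the first and last round of $v_L$. Define $\psi_3,\psi_4$ in the same way for $v_R$. Labels of the same run are equal. We call a label \emph{free} if its run is neither the first nor the last run of $v$.

Given $\alpha$, the increments $x_L=z_{v_L}-z_v$ and $x_R=z_{v_R}-z_v$ determine the noise:
\begin{equation}\label{eq:xi}
\begin{aligned}
\xi_L&=x_L+\tfrac{1-q}2\big(g(\psi_1)+g(\psi_4)\big)-\tfrac12\big(g(\alpha_L\psi_1)+g(\alpha_L\psi_2)\big),\\
\xi_R&=x_R+\tfrac{1-q}2\big(g(\psi_1)+g(\psi_4)\big)-\tfrac12\big(g(\alpha_R\psi_3)+g(\alpha_R\psi_4)\big).
\end{aligned}
\end{equation}
Bijections of $\LL$ preserve uniform averages and the factors $J$. Hence
\begin{equation}\label{eq:rec}
Q_v(\psi_1,\psi_4)=\avg_{\text{free labels}}J_v\sum_\alpha
\Gamma\cdot Q_{v_L}(\alpha_L\psi_1,\alpha_L\psi_2)\,Q_{v_R}(\alpha_R\psi_3,\alpha_R\psi_4),
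\end{equation}
where
\begin{align*}
\ln\Gamma=\ln p(\xi,\alpha)+\kappa\big(&\sin\psi_1-\sin\alpha_L\psi_1+\sin\alpha_L\psi_2\\
&-\sin\alpha_R\psi_3+\sin\alpha_R\psi_4-\sin\psi_4\big).
\end{align*}
Here $J_v$ is the product of the factors $J$ that are included in $P_v$ but not in $P_{v_L}$ or $P_{v_R}$. Each has the form $J(\psi_i-\psi_{i+1})$ and involves a free label.

In order to differentiate, we extend these functions to labels on the whole circle. Set $J(x)=1-M^{-1}\cos^2(\pi x/2\theta)$ for $|x|\le\theta$, and $J(x)=1$ otherwise. If $v$ contains no switch, extend $Q_v$ as a constant. Otherwise define the extension by (\ref{eq:rec}), still averaging the free labels over $\LL$.

We show by induction on the height that both partial derivatives of $\ln Q_v$ are $O(\kappa)$, which implies the lemma. In estimating the weights below, we only use that these derivatives are at most $1$ in absolute value at lower nodes.

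\emph{The weights.} A derivative of $\ln Q_v$ is the mean of the logarithmic derivatives of the terms of (\ref{eq:rec}), with weights proportional to these terms. The functions $J_v$, $Q_{v_L}$ and $Q_{v_R}$ vary by at most constant factors, and $\xi=(x_L,x_R)+O(\Delta)$. By (\ref{eq:logistic}) and Lemma \ref{lem:shuffle}, each value of a free label therefore has weight $O(1/n)$.

For the same reason, the shuffles with multiplier $m$ have total weight $O(qm^{-3})$. For them, the label derivatives of $\ln(\Gamma Q_{v_L}Q_{v_R})$ are $O(m)$. Apart from $J_v$, all shuffles together thus contribute $O(q)$.

\emph{The cancellation.} Now fix all four labels and consider the rotations. Write $\partial_i$ for the derivative in $\psi_i$, and put
\[Y=\frac a2\,\frac{\partial\ln p}{\partial\xi_L}+\kappa\theta s_R,\qquad
Z=\frac a2\,\frac{\partial\ln p}{\partial\xi_R}-\kappa\theta s_L.\]
Both are $O(\theta)$, since $a/\sigma\le\theta$. By (\ref{eq:xi}),
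\begin{align*}
\partial_4\ln\Gamma={}&-\frac{(1-q)a}2\sin\psi_4\Big(\frac{\partial\ln p}{\partial\xi_L}+\frac{\partial\ln p}{\partial\xi_R}\Big)
+\frac a2\sin(\psi_4+\theta s_R)\frac{\partial\ln p}{\partial\xi_R}\\
&+\kappa\big(\cos(\psi_4+\theta s_R)-\cos\psi_4\big).
\end{align*}
We expand in $\theta s$, and do the same for the other labels. With $\epsilon=q+\theta^2\one\{s\ne0\}$, this gives
\begin{equation}\label{eq:der}
\begin{aligned}
\partial_4\ln\Gamma&=-Y\sin\psi_4+O(\epsilon),\\
\partial_1\ln\Gamma&=-Z\sin\psi_1+O(\epsilon),\\
(\partial_2+\partial_3)\ln\Gamma&=(Y+Z)\sin\psi_2+O(\epsilon)\quad\text{if }\psi_2=\psi_3.
\end{aligned}
\end{equation}

Let $\xi^0$ be the value of (\ref{eq:xi}) at $s=0$. For $s\ne0$ we have $\xi-\xi^0=O(a\theta)$, and the arguments of $Q_{v_L}$, $Q_{v_R}$ and the sines move by at most $\theta$. So the weight of $s$ is proportional to $p(s\mid\xi^0)e^{\eta(s)}$, where $p(s\mid\xi^0)$ is the conditional law from (\ref{eq:rot}), $\eta(0)=0$ and $\eta(s)=O(\theta)$. In particular, $\epsilon$ has weighted mean $O(q+\beta\theta^2)=O(q)$.

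Evaluating $Y$ and $Z$ at $\xi^0$ instead of $\xi$ changes them by $O(\epsilon)$. Under $p(\cdot\mid\xi^0)$, the mean of $\partial\ln p/\partial\xi_L$ at $\xi^0$ is $(\varphi'/\varphi)(\xi^0_L)$, and likewise for $R$. By (\ref{eq:drift}), $Y$ and $Z$ then have mean exactly zero. The factor $e^{\eta}$ changes their means by $O(\beta\cdot\theta\cdot\theta)=O(q)$. We conclude that all three expressions in (\ref{eq:der}) have weighted mean $O(q)$.

\emph{The induction.} Let $\Lambda(v)$ be the supremum of the absolute derivative of $\ln Q_v$ in the label of the last run. This label occurs in $J_v$ only if the factor of the last switch is first included at $v$. The other label in that factor is free, and $J'\ne0$ for at most two of its values. Since $|J'/J|=O(\kappa n)$, the factor then contributes $O(\kappa)$.

For the other factors we distinguish three cases.
\begin{enumerate}
\item The last switch lies in $v_R$. Only $\psi_4$ moves, and the contribution is at most $\Lambda(v_R)+O(q)$.
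\item The last switch lies in $v_L$. Then $\psi_2=\psi_3=\psi_4$ move together and $Q_{v_R}$ is constant. The contribution is at most $\Lambda(v_L)+O(q)$.
\item The last switch lies between the children. Then $\psi_3=\psi_4$ move, and neither $Q_{v_L}$ nor $Q_{v_R}$ changes. The derivative of $\ln\Gamma$ is $O(\kappa m)$, with $m=1$ for rotations. The contribution is $O(\kappa)$.
\end{enumerate}
Follow the last switch down from $v$. Cases 1 and 2 occur at most $K$ times, case 3 occurs once, and the factor $J$ of this switch is first included at no more than one node. Hence $\Lambda(v)=O(Kq+\kappa)=O(\kappa)$.

The label of the first run is treated in the same way, using the second line of (\ref{eq:der}) in place of the first. For small $\kappa$ both bounds are below $1$, which completes the induction.
\end{proof}

\subsection{Proving the Bound}
\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
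Fix a round $t$, and change the learner so that it stays on $\Psi_t$ until the end. Whether it uses a given pattern is determined by the $z_v$ at the leaves. Its adaptivity therefore adds no factor to the posterior of the labels given the pattern and all $z_v$. By (\ref{eq:logistic}), the density of $z_{\rm root}$ depends on the labels only through a factor $e^{O(\kappa)}$.

If the pattern has a switch, Lemma \ref{lem:flat} and $1-\kappa\le J\le1$ show that the posterior of $\Psi_t$ is within a factor $e^{O(\kappa)}$ of uniform. If it has none, the posterior is within such a factor of the prior. That prior puts mass at most $1/2$ on $0$ and the rest on $\pi-\theta/2$, whose cosine is at most $-1/2$. In both cases,
\begin{equation}\label{eq:cos}
\E\cos\Psi_t\le\tfrac14+O(\kappa).
\end{equation}

Next, call round $t$ \emph{good} if the path to leaf $t$ has no shuffle, its rotations add up to an angle $\rho$ with $|\rho|\le1/10$, and $|y_t(0)|\le1/4$. A shuffle on the path has probability at most $Kq=\kappa$. The rotation steps are independent with mean zero, so $\E\rho^2\le K\beta\theta^2=\kappa^2$. By Lemma \ref{lem:shuffle}, $y_t(0)$ is a sum of $K+1$ independent terms with mean $O(\Delta)$ and variance $O(\sigma^2)$, so $\E y_t(0)^2=O(\kappa)$. Hence round $t$ is good with probability $1-O(\kappa)$.

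In a good round nothing is clipped, and the difference in (\ref{eq:red}) equals
\[\Delta\big(\cos\rho-\cos(\Psi_t+\rho)\big)\ge\Delta\big(\tfrac45-\cos\Psi_t\big).\]
In every round it is at least $-2\Delta$. By (\ref{eq:cos}), its expectation is at least $\Delta/2$ for small $\kappa$. The average regret is therefore at least
\[\frac{2^K\Delta}4\ge\frac{\kappa^{7/2}}{16\pi}\cdot\frac{Tn}{K^{3/2}}.\]
The rewards do not depend on the learner's play, so some fixed outcome of the construction gives at least this regret. Substituting the choice of $n$ proves the theorem.
\end{proof}

\subsection{Constructing the Shuffles}\label{sec:shuffle}
\begin{proof}[\textbf{Proof of Lemma \ref{lem:shuffle}}]
Let $D_L,D_R$ be the partial derivatives on $\mathbb R^2$ and let $D=D_L+D_R$. We write $e^{-uD_L}$ for translation by $u$ in the first coordinate, and likewise for $D_R$ and $D$. Subscripts on $U$ and $V$ give the coordinate on which they act. All these operators commute.

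We say that an operator has \emph{size} $O(b)$ if it is a sum of terms of the following form: $(\sigma D_L)^i(\sigma D_R)^j$ with $i,j=O(1)$, composed with convolution by a complex measure supported within distance $O(\sigma)$ of the origin. The total variations of the measures must add up to $O(b)$. If the operator depends on $\psi$, we require the same of its first three derivatives in $\psi$.

We write $[b]$ for any operator of size $O(b)$. Sizes multiply under composition. By (\ref{eq:logistic}), the function $[b](\ell\otimes\ell)$ is $O(b)\,\ell\otimes\ell$, and its gradient is $O(b/\sigma)\,\ell\otimes\ell$.

\emph{What the rotations leave over.} For label $\psi$, consider the values at the two children minus $c_v$. Property 2 asks that they have density $e^{-(1-q)g(\psi)D}(\varphi\otimes\varphi)$. By (\ref{eq:rot}), the rotations contribute $(1-q)e^{-g(\psi)D}E_LE_R(\varphi\otimes\varphi)$, where
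\[E_L=\E\big[(1+\tau sD_R)e^{-\delta D_L}\big],\qquad
E_R=\E\big[(1-\tau sD_L)e^{-\delta D_R}\big].\]
Here $s\sim\nu$ is a single step and $\delta=g(\psi+\theta s)-g(\psi)$.

We have $\E s=0$, $\E\delta=O(a\beta\theta^2)$, $\E[s\delta]=O(a\beta\theta)$ and $\delta=O(a\theta|s|)$. The same bounds hold for the derivatives in $\psi$. Taylor's formula with integral remainder gives
\begin{align*}
E_L&=1-\tau\E[s\delta]D_LD_R+D_L[a\beta\theta^2],\\
E_R&=1+\tau\E[s\delta]D_LD_R+D_R[a\beta\theta^2].
\end{align*}
In the product the two middle terms cancel, and their square is of the form $D_L[a^2\beta^2\theta^2/\sigma]$. Since $\beta\theta^2=\kappa q$, we obtain
\[E_LE_R=1+D_L[\kappa qa]+D_R[\kappa qa].\]
The error formula for linear interpolation gives, with $g=g(\psi)$,
\[e^{-(1-q)gD}-(1-q)e^{-gD}-q=-g^2D^2\int_0^1\min\{qu,(1-q)(1-u)\}\,e^{-ugD}\,du.\]
This is $D[\kappa qa]$, because $a/\sigma\le\kappa$. So the shuffles must contribute exactly
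\begin{equation}\label{eq:need}
q\,(1+D_LA_\psi+D_RB_\psi)(\varphi\otimes\varphi),
\end{equation}
for certain real operators $A_\psi,B_\psi$ of size $O(\kappa a)$.

\emph{Filling in the remainder.} On $\LL$ we expand
\[A_\psi=\hat A_0+\sum_{m=1}^{(n-1)/2}\operatorname{Re}\big(e^{im\psi}\hat A_m\big),\]
and likewise $B_\psi$. The third differences of $A_\psi$ along $\LL$ have size $O(\kappa a\theta^3)$, and $|e^{im\theta}-1|\ge2m\theta/\pi$. Summing by parts three times shows that $\hat A_m$ and $\hat B_m$ have size $O(\kappa am^{-3})$ for $m\ge1$. Define
\begin{gather*}
f=(1+D_L\hat A_0+D_R\hat B_0)V_LV_R(\ell\otimes\ell),\\
f^L_m=-\frac2{aw_m}\hat A_mU_LV_R(\ell\otimes\ell),\qquad
f^R_m=-\frac2{aw_m}\hat B_mV_LU_R(\ell\otimes\ell),
\end{gather*}
and give the shuffle $(m,b_L,b_R)$ the density
\[p(\cdot,\alpha)=\frac{qw_m}{n^2}\Big(f+\operatorname{Re}\big(e^{-ib_L}f^L_m\big)+\operatorname{Re}\big(e^{-ib_R}f^R_m\big)\Big).\]
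We have $f=(1+O(\kappa))\,\ell\otimes\ell$ and $|f^L_m|+|f^R_m|=O(\kappa)\,\ell\otimes\ell$. All three gradients are $O(1/\sigma)\,\ell\otimes\ell$. This proves positivity and property 1. The shuffles have total mass $q$, since $\int f=1$ and the other terms average to zero over $b_L$ and $b_R$.

For property 2, substitute $\chi=m\psi+b$. As $g$ is even and $\E\cos\chi=0$,
\[\avg_{b\in\LL}e^{-ib}e^{-g(m\psi+b)D_L}
=e^{im\psi}\,\E\big[\cos\chi\,(e^{-g(\chi)D_L}-1)\big]
=-\frac a2e^{im\psi}D_LV_L.\]
For label $\psi$ the shuffles therefore contribute
\[q\Big(U_LU_Rf-\frac a2\sum_mw_m\operatorname{Re}\big(e^{im\psi}(D_LV_LU_Rf^L_m+D_RU_LV_Rf^R_m)\big)\Big).\]
Since $\varphi=UV\ell$, this equals (\ref{eq:need}).
\end{proof}

\section{A Nearly Matching Algorithm}\label{sec:4}
We now show that the rate $T/\ln T$ of Theorem \ref{thm:lower} can nearly be attained. The notation of Section \ref{sec:3} is no longer in use.

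\begin{theorem}\label{thm:upper}
For all $k,S\ge1$ and $T\ge16$,
\[\mathcal R(T,k,S)=O\Big(\ln(2kS)\,\frac{T\ln\ln T}{\ln T}\Big).\]
\end{theorem}

Compared with (\ref{eq:old}), the exponent $1/4$ becomes $1$ and $\sqrt{kS}$ becomes $\ln(2kS)$. As in \cite{Drucker,FKT,QV}, we use that the variances of a bounded sequence at different time scales have a bounded sum. We combine this with a second-order analysis of multiplicative weights, in the manner of \cite{Prod,Squint}.

\subsection{Routines with a Flag}
The learner holds a guess of a policy and its state. It plays the action of that state and updates the state with the observed reward. A \emph{restart} replaces the guess by a uniformly random one. We call the guess \emph{correct} if it is the best policy in its true state. As observed in \cite{FKT}, a restart is correct with probability at least $1/(kS)$, and a correct guess stays correct until the next restart.

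A \emph{routine} plays on a block of consecutive rounds and begins with a restart. At the end of at most one round it raises a \emph{flag}, which does not affect its own play. For a routine and a block, let $\bar x$ be the mean of $x_t$ over the block. Let $R$ be the expected regret per round, and let $F$ be the probability that the flag is raised while the guess is correct. Because of the restart, $R$ and $F$ do not depend on earlier play.

The routine of level 0 restarts, plays one round and raises the flag. Algorithm \ref{alg} builds level $h+1$ from level $h$. It has a parameter $\gamma\le1/2$ such that $1/\gamma$ is an integer.

\begin{algorithm}[ht]
\caption{The routine of level $h+1$}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} a block of $\gamma^{-6}+\gamma^{-1}$ \emph{slots}, each a block of level $h$.
\State Restart, and keep the guess for a uniform number of slots in $\{0,\dots,\gamma^{-1}-1\}$.
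\State Divide the next $\gamma^{-6}$ slots into \emph{trials} of $\gamma^{-1}$ slots, and divide the trials into \emph{groups} of $\gamma^{-4}$ trials.
\State Set $e_1\gets1/2$ and draw a threshold uniformly from $(0,1]$.
\For{trial $s=1,\dots,\gamma^{-5}$}
\State Draw $I_s\in\{0,1\}$ with mean $e_s$.
\State If $I_s=0$, run level $h$ on every slot of the trial.
\State If $I_s=1$, run level $h$ on the first slot until it raises its flag or ends, and then keep the guess for the rest of the trial.
\State $W_s\gets$ the mean reward in the trial.
\State $b_s\gets$ the mean reward in the previous group ($1$ in the first group).
\State $\omega_s\gets\gamma^5I_s\big(1+(W_s-b_s)/9\big)\big/\big((1+3\gamma)e_s\big)$.
\State Raise the flag if $\omega_1+\dots+\omega_s$ reaches the threshold for the first time.
\State $u_s\gets(1-I_s)W_s/(1-e_s)$ and $v_s\gets I_sW_s/e_s$.
\State $e_{s+1}\gets$ the projection of $e_s+\gamma^3(v_s-u_s)$ onto $[\gamma,1-\gamma]$.
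\EndFor
\State Keep the guess for the remaining slots.
\end{algorithmic}
\end{algorithm}

The next lemma says that large regret forces the probability of a correct flag to grow with the level.

\begin{lemma}\label{lem:flag}
There is an absolute constant $C\ge1$ such that the following holds whenever $\gamma\le1/(2C(H+40)^2)$. For every level $h\le H$ and every block,
\[F\ge p_h\,e^{\bar x^2}\Big(1+\frac R9\Big)^{h+40},\qquad\text{where }
p_h=\frac{(1-C\gamma(H+40))^h}{200kS}.\]
\end{lemma}

\subsection{Proving the Bound}
\begin{proof}[\textbf{Proof of Theorem \ref{thm:upper}}]
Take $1/\gamma=\lceil2C(H+40)^2\rceil$, so that $p_H\ge1/(400kS)$. We have $F\le1$, and $\ln(1+R/9)\ge R/10$ for $R\in[0,1]$. At level $H$, Lemma \ref{lem:flag} thus gives
\[R\le\frac{10\ln(400kS)}{H+40}.\]
A block of level $H$ has at most $(2\gamma^{-6})^H$ rounds. Choose the largest $H$ for which this number is at most $\sqrt T$. Then $H+40=\Omega(\ln T/\ln\ln T)$. We run the routine on consecutive blocks, and the leftover rounds cost at most $\sqrt T$.
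\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:flag}}]
At level 0 we have $F\ge1/(kS)$, and $e(10/9)^{40}<200$. For the induction step, let $F,R,\bar x$ belong to level $h+1$ on the block. Let $F_j,R_j,\bar x_j$ belong to level $h$ on slot $j$. Write $X_s$ for the mean of $x_t$ over trial $s$.

\emph{The rewards.} We have $W_s=(1-e_s)u_s+e_sv_s$ with $u_s,v_s\in[0,1/\gamma]$. Projected gradient ascent with step size $\eta$, on an interval of length at most 1 and with slopes at most $G$, has regret at most $1/(2\eta)+\eta G^2m/2$ over any $m$ consecutive steps \cite{Zink}. In a group this is at most $\gamma$ per trial. Comparing with $e=\gamma$ and $e=1-\gamma$, the means over each group satisfy
\begin{equation}\label{eq:ogd}
\bar W\ge\max\{\bar u,\bar v\}-4\gamma.
\end{equation}

\emph{The flag.} The total weight satisfies
\[(1+3\gamma)\sum_s\omega_s=1+\avg_s\Big(\frac{I_s}{e_s}-1\Big)\Big(1-\frac{b_s}9\Big)+\frac19\avg_s(v_s-b_s).\]
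The last term is at most $\gamma$ by (\ref{eq:ogd}). The middle term is a mean of martingale differences and has second moment at most $\gamma^4$. So the right side exceeds $1+2\gamma$ with probability at most $\gamma^2$.

Let $A_s$ indicate that $(1+3\gamma)\sum_{s'<s}\omega_{s'}\le1+2\gamma$. If $A_s=1$, the cumulative weight after trial $s$ is at most $1$. Given the play, the flag is then raised after trial $s$ with probability $\omega_s$. If moreover $I_s=1$ and level $h$ flags a correct guess, the guess stays correct and $W_s\ge X_s-\gamma$.

From now on let $s$ be an independent uniform trial, and let $j$ be its first slot. We have shown that $\E[1-A_s]\le\gamma^2$ and
\begin{equation}\label{eq:F}
F\ge(1-O(\gamma))\,\E\Big[A_sF_j\Big(1+\frac{X_s-b_s}9\Big)\Big].
\end{equation}

\emph{The moments.} Because of the random initial wait, $j$ is uniform on all but a fraction $O(\gamma)$ of the slots. Put $Y=R_j-R$ and $V=\E(\bar x_j-\bar x)^2$. Let $Z$ be the realized regret per round in the group before that of $s$, minus $R$. In the first group, which has probability $\gamma$, put $Z=0$.

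Define $D$ by $X_s-b_s=R+Z+D$. Outside the first group, $D$ is $X_s$ minus the mean of $x_t$ over the previous group. Averaging and Jensen's inequality give
\[\E Z=O(\gamma),\quad\E D=O(\gamma),\quad\E D^2\le4V+O(\gamma),\quad
\E[\bar x_j^2-\bar x^2]=V+O(\gamma).\]

Let $\bar Y$ be the mean of $R_{j'}-R$ over the slots $j'$ of the previous group, with $\bar Y=0$ in the first group. Given the past, $u_s$ has mean $X_s$ minus the mean of $R_{j'}$ over its trial, and variance at most $1/\gamma$. So (\ref{eq:ogd}) implies $\E(Z-\bar Y)_+=O(\gamma)$. Also $\E\bar Y=\E Y+O(\gamma)$ and $\E\bar Y^2\le\E Y^2+O(\gamma)$. It follows that $\E|Z-\bar Y|\le\E Y+O(\gamma)$. Since $|Z|,|\bar Y|\le2$, we obtain
\begin{equation}\label{eq:Z}
\E Y\ge-O(\gamma),\qquad\E Z^2\le\E Y^2+4\E Y+O(\gamma).
\end{equation}

\emph{The induction step.} Put $d=h+40$, $\mu=1/(9+R)\le1/8$ and $z=\mu(Z+D)$. Then $|z|\le1/4$ and $|\mu Y|\le1/4$. We insert the induction hypothesis in (\ref{eq:F}), and use that $1+z\ge e^{z-z^2}$ for $z\ge-1/2$ \cite[Lemma 1]{Prod}. With $\xi=\bar x_j^2-\bar x^2+z-z^2$, we find
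\begin{align}
\frac{F}{p_he^{\bar x^2}(1+R/9)^{d+1}}
&\ge(1-O(\gamma))\,\E\big[A_s(1+\mu Y)^de^\xi\big]\notag\\
&\ge(1-O(\gamma))\Big(\E\Big[A_s(1+\mu Y)^2\Big(1+\frac{2\xi}d\Big)\Big]\Big)^{d/2}.\label{eq:last}
\end{align}
The second step uses Jensen's inequality and $e^x\ge1+x$. The last integrand lies in $[0,2]$, so removing $A_s$ changes its mean by $O(\gamma)$.

Write $B_1=\mu^2\E Y^2$ and $B_2=\mu^2\E Z^2$. The inequalities in this paragraph hold up to additive $O(\gamma)$. We have $\E z^2\le2B_2+V/8$, and $|\xi|\le2|\bar x_j-\bar x|+\frac54|z|$. Hence
\[\E\xi\ge\tfrac78V-2B_2,\qquad\E\xi^2\le9V+7B_2.\]
Moreover, $|((1+\mu Y)^2-1)\xi|\le\frac94\mu|Y\xi|\le\xi^2/12+16\mu^2Y^2$. The terms in $V$ now add up to a nonnegative number, so that
\[\E\big[(1+\mu Y)^2\xi\big]\ge-16B_1-3B_2\ge-19B_1-12\mu^2\E Y\]
by (\ref{eq:Z}). Consequently,
\[\E\Big[(1+\mu Y)^2\Big(1+\frac{2\xi}d\Big)\Big]
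\ge1+\Big(2\mu-\frac{24\mu^2}d\Big)\E Y+\Big(1-\frac{38}d\Big)B_1.\]

Both coefficients are positive since $d\ge40$. By (\ref{eq:Z}), the expectation is thus at least $1-O(\gamma)$. So (\ref{eq:last}) is at least $1-C\gamma(H+40)$ for a suitable absolute constant $C$.
\end{proof}

\section{Conclusion}\label{sec:5}
We studied the regret against finite state policies under bandit feedback, with rewards fixed in advance. For $k\ge2$, $S\ge\sqrt{\ln T}$ and large $T$, Theorems \ref{thm:lower} and \ref{thm:upper} give
\[\Omega\Big(\frac T{\ln T}\Big)\le\mathcal R(T,k,S)\le O\Big(\ln(2kS)\,\frac{T\ln\ln T}{\ln T}\Big).\]
This has two consequences.
\begin{itemize}
\item If also $\ln(kS)=(\ln T)^{o(1)}$, the minimax regret is $T/(\ln T)^{1+o(1)}$. For classes of polylogarithmic size, the two bounds differ by a factor $O((\ln\ln T)^2)$.
\item The lower bound of \cite{FKT} is not tight once the number of states grows. Any guarantee of the form $f(S)\,T/(\ln T)^{3/2}$ needs $f(S)=\Omega(S)$, even for two policies.
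\end{itemize}
Our construction gains from having many tracks, because they allow the circle to turn in small steps. For a constant number of states, the exponent lies between $1$ and $3/2$, and we leave its value open.

\begin{thebibliography}{9}
\bibitem{Exp4} P.~Auer, N.~Cesa-Bianchi, Y.~Freund and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1), 2002.
\bibitem{Prod} N.~Cesa-Bianchi, Y.~Mansour and G.~Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 66, 2007.
\bibitem{DDKP} O.~Dekel, J.~Ding, T.~Koren and Y.~Peres. Bandits with switching costs: $T^{2/3}$ regret. In \emph{STOC}, 2014.
\bibitem{Drucker} A.~Drucker. High-confidence predictions under adversarial uncertainty. \emph{ACM Transactions on Computation Theory}, 5(3), 2013.
\bibitem{FKT} U.~Feige, T.~Koren and M.~Tennenholtz. Chasing ghosts: competing with stateful policies. In \emph{FOCS}, 2014. arXiv:1407.7635.
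\bibitem{GR} L.~Goldstein and G.~Reinert. Stein's method and the zero bias transformation with application to simple random sampling. \emph{Annals of Applied Probability}, 7(4), 1997.
\bibitem{Squint} W.~M. Koolen and T.~van Erven. Second-order quantile methods for experts and combinatorial games. In \emph{COLT}, 2015.
\bibitem{QV} M.~Qiao and G.~Valiant. A theory of selective prediction. In \emph{COLT}, 2019.
\bibitem{Zink} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.
\end{thebibliography}
\end{document}
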